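# Which constraint is fair? A classification under label and selection bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness constraints are evaluated on the same biased data that they are meant to correct. Favier, Calders, Pinxteren and Meyer showed that, for binary labels, selection bias can make the true model of a fair world violate demographic parity. We extend this result from one measure to all measures computed from a confusion matrix, for any number of labels and groups. The failure occurs for every such measure except the functions of a single statistic, the stationary distribution of the confusion matrix. Minimizing cross-entropy while equalizing this statistic removes selection bias of any strength, up to a common base rate that the data cannot identify. Our main theorem is the converse: under a regularity condition that the standard measures satisfy, this constraint and this loss are essentially the only ones that work. For label bias, no such pair exists. When both biases act on a binary label, a measure needs the third moments of the score, and these suffice.

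## 1 Introduction

Criminal justice data show two ways in which a dataset can misrepresent a population. Lum and Isaac [13] found that police records of drug crime in Oakland were concentrated in a few neighbourhoods, although estimated drug use was spread much more evenly. Which cases enter the data is then a source of *selection bias*. Risk assessment tools, in turn, are trained on re-arrest although their target is re-offence, and the gap between the two may depend on race [8]. This is *label bias*.

A common remedy is to minimize a loss while requiring some statistic of the model to be equal across groups. Favier et al. [7] proposed the *Fair World Framework* to judge such remedies: the data are a distorted view of a fair world, and the goal is the model that is accurate in that world. The result they single out [7, Theorems 6.4 and 6.5] is negative. Suppose that two groups have the same base rate and that selection moves their base rates in opposite directions. Then the fair model violates demographic parity on the data, unless the features are uninformative.

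That result rules out one measure. It leaves open which other measures fail, and whether any constraint imposed on the biased data leads back to the fair model. We answer both questions for fair worlds with equal base rates.

1. **Measures.** We determine all confusion-matrix measures that the fair model is guaranteed to satisfy. Under selection bias they are the functions of the stationary distribution of the confusion matrix (Theorem 6.3). Under label bias they are the functions of the mean prediction (Theorem 6.1).
2. **Recovery.** Cross-entropy minimization with equal stationary distributions undoes selection bias. It needs no margin condition and no limit on the strength or direction of the bias (Theorem 6.4).
3. **Uniqueness.** Our main result is that recovery forces both this constraint and this loss, among all regular constraints and all continuous strictly proper losses (Theorem 6.5). For label bias, every such pair fails (Theorem 6.2).
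4. **Both biases.** For binary labels under both biases, every measure based on the first two moments of the score is either unreliable or trivial, while three moments are enough (Theorem 6.6).

## 2 Related Work

### 2.1 Fairness measures

Demographic parity, equal opportunity, equalized odds [9], predictive parity and treatment equality [3] all compare confusion matrices across groups. For binary labels, the statistic that we single out is equivalent to the ratio of the false positive *rate* to the false negative *rate*. The ratio itself is not new. Treatment equality compares the corresponding *counts*, and is sometimes worded with rates [5]. For a calibrated score the ratio of rates equals the base odds, a fact that underlies the impossibility theorems of Kleinberg et al. [11] and Pleiss et al. [16]. We use this identity too. Our contribution is the classification, together with the recovery and uniqueness theorems.

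### 2.2 Mitigation through constraints

Blum and Stangl [4] proved that equal opportunity can recover the Bayes classifier from biased data in a stylized model. Sharma and Deshpande [18] extended this to Massart noise, reject-option classifiers and robust hypotheses. Maity et al. [14] characterized the subpopulation shifts that conditional risk parity corrects. These results fix a constraint, assume that the optimal model of the unbiased world satisfies it, and place conditions on the bias. We assume only equal base rates and overlap between classes, and we let both the constraint and the loss vary. The results of [4, 18] concern hard classifiers and also allow some label flips, so they are not special cases of ours.

Two earlier corrections are related to our recovery theorem. Reweighing [10] inverts one particular selection bias by changing the data, as noted in [7]. In econometrics, likelihood maximization under known population shares is a classical treatment of choice-based samples [15]. Theorem 6.4 shares this second idea, but it is nonparametric and its constraint uses only the biased data.

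### 2.3 How bias affects measurement

Selection bias in the sense of [7] is a prior probability shift within each group. Its effect on posteriors is classical [17], and Tasche [19] computed its exact effect on the mean posterior. Asiaee and Aryan [2] study fairness under this shift, where error rates are invariant and acceptance rates drift. Invariance is not the property we need: equalized odds is invariant, yet a fair model need not satisfy it.

On the empirical side, Wick et al. [20] saw constraints computed on biased data fail under selection bias. Legast et al. [12] found that this bias skews all five metrics they tested. They list robust metrics and combinations of biases as open directions.

## 3 Notation

We use the following variables.

- $X$ is the feature vector, with values in an arbitrary measurable space.
- $A$ is the sensitive attribute. It takes a fixed finite number of values, at least two, one of which is called $a_0$.
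- $Y\in\{0,\dots,k-1\}$ is the label, with $k\ge2$ fixed.

Let $\Delta$ be the set of strictly positive probability row vectors of length $k$, and let $\mathcal M$ be the set of $k\times k$ matrices with rows in $\Delta$. We write $o$ for the uniform vector, $e_y$ for the unit vectors, and $\mathbf 1$ for the column of ones. Every $M\in\mathcal M$ has a unique stationary distribution $\sigma(M)\in\Delta$, defined by $\sigma(M)M=\sigma(M)$. It depends continuously on $M$.

The fair distribution is $P$ and the observed one is $P_D$, with expectations $\mathbb E$ and $\mathbb E_D$. We put
$$\eta(x,a)=P(Y=\cdot\mid x,a),\qquad \eta^D(x,a)=P_D(Y=\cdot\mid x,a),\qquad q_a=P_D(Y=\cdot\mid a).$$
Throughout, every group has positive probability, and $\eta$ and $\eta^D$ take values in $\Delta$. The laws $P_D(X\mid y,a)$ then have positive densities $f_{a,y}$ with respect to $P_D(X\mid a)$.

A *model* is a measurable map $h(x,a)\in\Delta$. Models that agree almost surely are identified. The *confusion matrix* of $h$ in group $a$ is
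$$M_a(h)_{yz}=\mathbb E_D[h_z(X,a)\mid Y=y,A=a],$$
and we call $(q_a,M_a(h))$ its *table*.

For $k=2$ we identify a vector in $\Delta$ with its entry at the label $1$. We write $u=M_{01}$ and $v=M_{10}$ for the false positive and false negative rates. Then $\sigma(M)=u/(u+v)$.

## 4 Fair World Framework

### 4.1 Statistical Parity

A *fair world* is a distribution $P$ under which $Y$ and $A$ are independent. Its *base rate* is $p=P(Y=\cdot)$, and its *fair model* is $\eta$.

Given a law $\mu$ on $\Delta$ with mean $p$, a *group of type $\mu$* is one in which $X\sim\mu$ and $\eta(x,a)=x$. Groups whose types have the same mean can always be combined into a fair world. Put
$$S_\mu=\int x^\top x\,d\mu(x),\qquad M_\mu=\operatorname{diag}(p)^{-1}S_\mu,\qquad \mathcal R_p=\{M_\mu:\mu\text{ has mean }p\},$$
and let $\mathcal R=\bigcup_p\mathcal R_p$. Since $S_\mu$ is symmetric and $S_\mu\mathbf 1=p^\top$,
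$$\sigma(M)=p\quad\text{for all }M\in\mathcal R_p.\tag{1}$$
The mean of a random vector lies in the convex hull of its values. Hence every element of $\mathcal R_p$ comes from a finitely supported $\mu$.

For $k=2$, let $\rho=\operatorname{Var}(\mu)/(p(1-p))$, which ranges over $[0,1)$. The error rates of $M_\mu$ are
$$u=p(1-\rho),\qquad v=(1-p)(1-\rho).\tag{2}$$
In this case $\mathcal R=\{u+v\le1\}$ consists of all confusion matrices that are no worse than chance.

### 4.2 Measures and Interventions

A *measure* is any function $F$ on $\Delta\times\mathcal M$. A model satisfies *$F$-parity* if $F(q_a,M_a(h))$ is the same for all $a$. For example, $F=qM$ gives demographic parity and $F=M$ gives equalized odds. We call the constraint given by $F=\sigma(M)$ *equilibrium parity*.

A measure is *sound* for a type of bias if the fair model satisfies $F$-parity on $P_D$, for every fair world and every bias of that type.

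A measure is *regular* if it is a continuous map into a metric space and has the following property. Whenever $M$ is invertible and $q_n\to q$ in $\Delta$, there are $M_n\to M$ with $F(q_n,M_n)=F(q,M)$ for all large $n$. In words, a small change of base rate can be offset by a small change of confusion matrix.

Every continuous function of $M$ alone is regular. Demographic parity is regular, as $M_n=M+\mathbf 1(q-q_n)M$ shows. By the implicit function theorem, so is every $C^1$ map into $\mathbb R^m$ whose derivative in $M$ is surjective. These cases cover accuracy and all the measures named in Section 2.1.

A *loss* is a family of continuous functions $\ell_y:\Delta\to\mathbb R$ that is strictly proper, meaning that
$$d(s,r):=\sum_y s_y\big(\ell_y(r)-\ell_y(s)\big)>0\qquad\text{for }r\ne s.$$
Cross-entropy is the loss $\ell_y(r)=-\log r_y$. The *intervention* $(\ell,F)$ minimizes $\mathbb E_D\,\ell_Y(h(X,A))$ over all models that satisfy $F$-parity.

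An intervention *undoes* a type of bias if, whenever that bias produces $P_D$ from a fair world, some minimizer is the fair model of *some* fair world from which that type of bias produces $P_D$. One cannot ask for the true world, since worlds that give the same $P_D$ are indistinguishable.

Our negative results use the fact that a very small group cannot influence the model on the other groups. Write $R_a(h)=\mathbb E_D[\ell_Y(h)\mid a]$.

**Lemma 4.1.** *Let $X$ take finitely many values. Fix the laws $P_D(X,Y\mid a)$, let $P_D(a_0)=\varepsilon$, and let the other groups share the remaining mass equally. Suppose that a model $g$ satisfies $F$-parity and equals $\eta^D$ outside $a_0$. If $h^\varepsilon$ is a minimizer for $(\ell,F)$, then $R_{a_0}(h^\varepsilon)\le R_{a_0}(g)$. Moreover, as $\varepsilon\to0$, we have $h^\varepsilon\to\eta^D$ at every point of positive probability outside $a_0$.*

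*Proof.* Let $\mathcal E_a(h)=R_a(h)-R_a(\eta^D)=\mathbb E_D[d(\eta^D,h)\mid a]\ge0$. Comparing $h^\varepsilon$ with $g$ gives
$$\varepsilon\,\mathcal E_{a_0}(h^\varepsilon)+\sum_{a\ne a_0}P_D(a)\,\mathcal E_a(h^\varepsilon)\le\varepsilon\,\mathcal E_{a_0}(g).$$
This proves the first claim, and shows that $\mathcal E_a(h^\varepsilon)\to0$ for $a\ne a_0$.

It remains to check that $d(s,r_n)\to0$ implies $r_n\to s$. Let $r'$ lie strictly between $s$ and $r$, and put $b=\ell(r)-\ell(r')$. Properness gives $r'\cdot b\ge0$ and $r\cdot b\le0$, so $s\cdot b\ge0$. Thus $d(s,\cdot)$ is nondecreasing along rays from $s$. It has a positive minimum on each small sphere around $s$, and so it is bounded away from zero outside that sphere. ∎

## 5 Bias

We use the two mechanisms of [7], with any number of labels. The facts in this section are elementary and largely known [7, 17, 19].

### 5.1 Label Bias

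In group $a$, a true label $y$ is recorded as $y'$ with probability $(T_a)_{yy'}$, independently of $X$.

**Theorem 5.1.** *Label bias preserves the law of $(X,A)$, and*
$$\eta^D=\eta T_a,\qquad \operatorname{diag}(q_a)M_a(\eta)=T_a^\top\,\mathbb E[\eta^\top\eta\mid a],\qquad q_aM_a(\eta)=p.$$

*Proof.* Only labels change, and the first identity is the law of total probability. The second follows from $\operatorname{diag}(q_a)M_a(\eta)=\mathbb E[(\eta^D)^\top\eta\mid a]$. The third says that $\mathbb E[\eta\mid a]=p$. ∎

### 5.2 Selection Bias

A record with label $y$ in group $a$ is kept with probability $\kappa_{a,y}>0$, independently of $X$. For $\pi\in\Delta$, define
$$f_a^\pi=\sum_z\pi_zf_{a,z},\qquad \eta^\pi_y(x,a)=\frac{\pi_yf_{a,y}(x)}{f^\pi_a(x)}.$$

**Theorem 5.2.**

(a) *Selection bias leaves all confusion matrices unchanged, so $M_a(\eta)\in\mathcal R_p$. It can produce any base rates $q_a\in\Delta$ and any positive group proportions.*

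(b) *For every $P_D$ and every $\pi\in\Delta$, some fair world with base rate $\pi$ produces $P_D$ by selection bias. The fair model of every such world is $\eta^\pi$.*

*Proof.* Selection preserves the law of $X$ given $(Y,A)$. It multiplies $P(y,a)$ by a factor proportional to $\kappa_{a,y}$, and these factors are arbitrary up to scale. Also, $M_a(\eta)=M_\mu$, where $\mu$ is the law of $\eta$ in group $a$ under $P$. This proves (a).

For (b), keep the observed laws of $X$ given $(Y,A)$. Set $P(y,a)=\pi_yP_D(a)$ and $\kappa_{a,y}\propto q_{a,y}/\pi_y$. The formula for the fair model is Bayes' rule. ∎

## 6 Worldview and Bias Combinations

For each bias, we first classify the sound measures and then ask which interventions undo it.

### 6.1 Statistical Parity and Label Bias

Demographic parity is sound for label bias [7]. In fact, all sound measures derive from it.

**Theorem 6.1.** *A measure $F$ is sound for label bias if and only if $F(q,M)=G(qM)$ on $\Delta\times\mathcal M$ for some function $G$.*

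*Proof.* Such measures are sound by Theorem 5.1.

Conversely, take any $(q,M)$, and put $p=qM$ and $J=\operatorname{diag}(q)M$. Let $\mu$ give mass $p_y$ to $(1-\gamma)e_y+\gamma p$. Its mean is $p$, and $S_\mu\to\operatorname{diag}(p)$ as $\gamma\to0$. For small $\gamma>0$, the matrix $T=S_\mu^{-1}J^\top$ therefore has positive entries. It is stochastic, because $T\mathbf 1=S_\mu^{-1}p^\top=\mathbf 1$.

Since $T^\top S_\mu=J$, the fair model has table $(q,M)$ in a group of type $\mu$ with label bias $T$. Any two tables with the same value of $qM$ thus occur in one fair world, and a sound $F$ must agree on them. ∎

Soundness does not imply recovery.

**Theorem 6.2.** *No intervention with a regular measure undoes label bias.*

*Proof.* Let $\nu$ be a finitely supported law on $\Delta$ with mean $o$ and with $S_\nu$ invertible. Choose $\beta\in(0,1)$ so small that $o+(x-o)/(1-\beta)\in\Delta$ on the support of $\nu$. Then choose $p\in\Delta\setminus\{o\}$ so close to $o$ that:

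- $r:=p+(o-p)/\beta$ lies in $\Delta$;
- $\eta(x):=p+(x-o)/(1-\beta)$ lies in $\Delta$ on the support of $\nu$;
- $F(p,N)=F(o,M_\nu)$ for some $N\in\mathcal M$.

The last condition can be met by regularity.

In each group $a\ne a_0$, take $X\sim\nu$, the fair model $\eta$, and the bias $T_a=(1-\beta)I+\beta\mathbf 1r$. The fair base rate is $p$, and $\eta^D(x,a)=\eta(x)T_a=x$. So $\eta^D$ has table $(o,M_\nu)$ in these groups.

Group $a_0$ is unbiased. In it, $Y\sim p$ and $X\in\{0,\dots,k-1\}$, with $P(x\mid y,a_0)=B_{yx}$ for $B=(1-\gamma)I+\gamma\mathbf 1o$. For small $\gamma>0$, the rows of $B^{-1}N$ define a model with table $(p,N)$. Hence Lemma 4.1 applies.

Suppose that the intervention undoes label bias, and let $h^\varepsilon$ be a minimizer that witnesses this. By Theorem 5.1, its mean is the same in all groups. By Lemma 4.1, that mean tends to $o$. Let $H^\varepsilon$ and $U$ be the matrices with rows $h^\varepsilon(x,a_0)$ and $\eta^D(x,a_0)$. Then
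$$pBH^\varepsilon\to o,\qquad U=H^\varepsilon T^\varepsilon\quad\text{for some stochastic matrix }T^\varepsilon.$$

Take subsequential limits, first as $\varepsilon\to0$ and then as $\gamma\to0$. Both $B$ and $U$ tend to $I$, so we obtain stochastic matrices with $HT=I$ and $pH=o$. A stochastic matrix with a stochastic inverse is a permutation matrix. Therefore $p=o$, a contradiction. ∎

### 6.2 Statistical Parity and Selection Bias

We first extend the theorem of Favier et al. to all measures. No regularity is needed for this step.

**Theorem 6.3.** *A measure $F$ is sound for selection bias if and only if $F(q,M)=G(\sigma(M))$ on $\Delta\times\mathcal R$ for some function $G$. If $F$ is real-valued, the supremum over fair worlds and selection biases of the gap in $F$ between two groups, evaluated at the fair model, equals*
$$2\inf_G\ \sup_{\Delta\times\mathcal R}\big|F(q,M)-G(\sigma(M))\big|.$$

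*Proof.* Fix $p$. By Theorem 5.2(a), the tables of the fair model range over $\Delta\times\mathcal R_p$, independently in each group. So $F$ is sound exactly when it is constant on each of these sets. By (1), they are the level sets of $\sigma$ in $\Delta\times\mathcal R$.

The supremum of the gap at base rate $p$ is the oscillation of $F$ on $\Delta\times\mathcal R_p$. This is twice the uniform distance from $F$ to the nearest constant on that set. Taking the supremum over $p$ gives the formula. ∎

For binary labels, failure is also the typical case. Let $\rho_a$ be the value of $\rho$ in group $a$.

**Corollary 6.1.** *Let $k=2$, with two groups $a_0$ and $a_1$.*

(a) *A measure is sound for selection bias if and only if it depends only on $u/v$ in the region $u+v\le1$.*

(b) *If $F$ is real analytic and not of this form, the fair model violates $F$-parity for almost every $(p,q_{a_0},q_{a_1},\rho_{a_0},\rho_{a_1})\in(0,1)^5$.*

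*Proof.* Part (a) restates Theorem 6.3. By (2), the difference of $F$ between the groups is analytic in the five parameters. If it vanished identically, it would also vanish when some $\rho_a=0$, by continuity, and $F$ would be sound. Otherwise its zero set has measure zero. ∎

For demographic parity, (2) gives Tasche's formula $\mathbb E_D[\eta\mid a]=p+\rho_a(q_a-p)$ [19]. The signed gap is therefore
$$\rho_{a_1}(q_{a_1}-p)+\rho_{a_0}(p-q_{a_0}).$$
Theorem 6.5 of [7] is the case $q_{a_0}\le p\le q_{a_1}$, in which the two terms cannot cancel.

Next we show that the surviving measure removes the bias when it is used as a constraint.

**Theorem 6.4.** *For every $P_D$, cross-entropy has a unique minimizer subject to equilibrium parity. It is $\eta^{\pi^*}$, where $\pi^*\in\Delta$ is the unique solution of*
$$\mathbb E_D\,\eta^{\pi}(X,A)=P_D(Y=\cdot).\tag{3}$$
*In particular, this intervention undoes selection bias. If the true world has base rate $p$ and fair model $\eta$, then*
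$$\eta_y^{\pi^*}(x,a)\ \propto\ (\pi_y^*/p_y)\,\eta_y(x,a),$$
*with the same factors $\pi_y^*/p_y$ for all individuals and groups.*

*Proof.* For any model $h$ and any $\pi\in\Delta$,
$$\mathbb E_D\Big[\frac{h_y}{\eta_y^\pi}\,\Big|\,y,a\Big]=\frac1{\pi_y}\int f_a^\pi h_y=\frac{(\pi M_a(h))_y}{\pi_y}.\tag{4}$$
Let $h$ satisfy equilibrium parity, with common stationary distribution $\pi$. Then (4) equals $1$. The inequality $\log t\le t-1$ gives
$$\mathbb E_D[-\log h_y\mid y,a]\ \ge\ \mathbb E_D[-\log\eta^\pi_y\mid y,a]\qquad\text{for all }y,a.$$
The right side is finite, since $\eta^\pi_y/\eta^D_y$ is bounded below and the conditional entropy of $Y$ is finite. Equality for all $y,a$ forces $h=\eta^\pi$.

Every $\eta^\pi$ satisfies equilibrium parity, by Theorem 5.2 and (1). It therefore remains to minimize $\Phi(\pi)=\mathbb E_D[-\log\eta_Y^\pi]$ over $\Delta$. Writing $\pi_y\propto e^{\theta_y}$, we have
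$$\Phi=\text{const}-\mathbb E_D\,\theta_Y+\mathbb E_D\log\sum_z e^{\theta_z}\frac{\eta^D_z}{q_{A,z}}.$$
The last integrand has gradient $\eta^\pi$ and Hessian $\operatorname{diag}(\eta^\pi)-(\eta^\pi)^\top\eta^\pi$. Both are bounded, and the Hessian is positive definite modulo constant vectors. So $\Phi$ is strictly convex in $\theta$ modulo constants, and its critical points are the solutions of (3).

If $\pi$ tends to a boundary point with $\pi_y=0$, then $\eta^\pi_y\to0$ pointwise, and $\Phi\to\infty$ by Fatou's lemma. Hence $\Phi$ has exactly one critical point, which is its minimizer. The remaining claims follow from Theorem 5.2(b). ∎

For binary labels, the intervention thus recovers the fair ranking of all individuals, across groups as well as within them. If $p$ is known, for example because one group is known to be unbiased, it can be placed in the constraint. Recovery is then exact, and it is stable under approximation.

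**Corollary 6.2.** *Let $P_D$ arise by selection bias from a fair world $P$, and put $C=\max_{y,a}P(y,a)/P_D(y,a)$. Suppose that $(pM_a(h))_y\le e^\tau p_y$ for all $y,a$, and that $\mathbb E_D[-\log h_Y]\le\mathbb E_D[-\log\eta_Y]+\varepsilon$. Then*
$$\mathbb E\,\mathrm{KL}(\eta\,\|\,h)\le C\varepsilon+(C-1)\tau.$$

*Proof.* Put $D_{y,a}=\mathbb E_D[\log(\eta_y/h_y)\mid y,a]$, which has the same value under $P$. By (4) and Jensen's inequality, $D_{y,a}+\tau\ge0$. Therefore
$$\mathbb E\,\mathrm{KL}(\eta\|h)+\tau=\sum_{y,a}P(y,a)(D_{y,a}+\tau)\le C\sum_{y,a}P_D(y,a)(D_{y,a}+\tau)\le C(\varepsilon+\tau).\qquad∎$$

We now come to the main theorem. It does not assume that the measure is sound, or that the measure or the loss is differentiable.

**Theorem 6.5.** *Let $F$ be regular, and suppose that $(\ell,F)$ undoes selection bias, even if only on finite feature spaces. Then there are an injective function $G$, a constant $c>0$ and constants $b_y$ such that*
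$$F(q,M)=G(\sigma(M))\ \text{ on }\Delta\times\mathcal R,\qquad \ell_y(r)=b_y-c\log r_y\ \text{ on }\Delta.$$

*Proof.* For each $p\in\Delta$, fix a finitely supported law $\nu=\nu_p$ with mean $p$ and with $S_\nu$ invertible. Define $G(p)=F(p,M_\nu)$.

*Step 1: a test on one group.* Consider a group of finitely supported type $\mu$, with mean $p$ and observed base rate $q$. On this group, a model $g$ has confusion matrix and risk
$$M(g)=\operatorname{diag}(p)^{-1}\sum_x\mu(x)\,x^\top g(x),\qquad R(g)=\sum_x\mu(x)\sum_y\frac{q_y}{p_y}\,x_y\,\ell_y(g(x)).$$
Let $\mathrm{id}$ be the model $x\mapsto x$. We claim that
$$F(q,M(g))=G(p)\quad\Longrightarrow\quad F(q,M_\mu)=G(p)\ \text{ and }\ R(\mathrm{id})\le R(g).\tag{5}$$

Let this group be $a_0$, with observed mass $\varepsilon$. Let all other groups have type $\nu$, observed base rate $p$ and equal masses. Theorem 5.2(a) allows these choices. In the other groups $\eta^D=\mathrm{id}$, with table $(p,M_\nu)$, so Lemma 4.1 applies.

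By hypothesis and Theorem 5.2(b), some minimizer has the form $\eta^{\pi_\varepsilon}$. Here $\eta_y^\pi(x,a)\propto\pi_yx_y/p_y$. The lemma gives $\eta^{\pi_\varepsilon}\to\mathrm{id}$ outside $a_0$, which forces $\pi_\varepsilon\to p$. Hence $\eta^{\pi_\varepsilon}\to\mathrm{id}$ on $a_0$ as well. Passing to the limit in the parity constraint and in $R(\eta^{\pi_\varepsilon})\le R(g)$ proves (5).

*Step 2: $F=G(p)$ on $\Delta\times\mathcal R_p$.* Take $q\in\Delta$ and a finitely supported $\mu$ with mean $p$. Put
$$\mu_t=(1-t)\nu+t\mu,\qquad q_t=(1-t)p+tq,\qquad Z=\{t\in[0,1]:F(q_t,M_{\mu_t})=G(p)\}.$$
The set $Z$ is closed and contains $0$. We show that $Z\cap[0,1)$ is open in $[0,1)$.

Let $x$ range over the union of the two supports, and let $K_t$ be the matrix with entries $(K_t)_{yx}=\mu_t(x)x_y/p_y$. If $H$ is the matrix with rows $g(x)$, then $M(g)=K_tH$ in a group of type $\mu_t$. In particular, $M_{\mu_t}=K_tH_0$, where $H_0$ has rows $x$.

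For $t<1$, the matrix $S_{\mu_t}$ is positive definite, so $M_{\mu_t}$ is invertible. Thus $K_t$ has the right inverse $K_t^+=K_t^\top(K_tK_t^\top)^{-1}$, which is continuous in $t$.

Let $t\in Z$ with $t<1$, and let $t_n\to t$. By regularity, there are $N_n\to M_{\mu_t}$ with $F(q_{t_n},N_n)=G(p)$ for large $n$. Define
$$H_n=H_0+K_{t_n}^+\big(N_n-M_{\mu_{t_n}}\big).$$
The rows of $H_n$ sum to one, and $H_n\to H_0$. So for large $n$, the matrix $H_n$ defines a model, with confusion matrix $K_{t_n}H_n=N_n$. By (5), $t_n\in Z$ for large $n$.

By connectedness, $[0,1)\subseteq Z$. Since $Z$ is closed, $1\in Z$.

*Step 3: $G$ is injective.* Suppose that $G(p)=G(p')$. Take observed data in which $X\sim\nu_p$ in group $a_0$, $X\sim\nu_{p'}$ in the other groups, and $\eta^D(x,a)=x$. These data arise from selection bias, by Theorem 5.2(b).

The model $\eta^D$ satisfies $F$-parity, so by strict properness it is the only minimizer. Hence $\eta^D=\eta^\pi$ for a single $\pi$. Taking stationary distributions of the confusion matrices gives $p=\pi=p'$.

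*Step 4: an inequality for the loss.* Let $s\ne s'$ lie in $\Delta$. Let $\mu$ be uniform on these two points, and put $p=(s+s')/2$ and $\xi=s-s'$. For small $|\delta|$, define $g(s)=s+\delta\xi$ and $g(s')=s'-\delta\xi$. Then
$$\sum_x\mu(x)\,x^\top g(x)=p^\top p+\tfrac{1+2\delta}{4}\,\xi^\top\xi=S_{\mu'},$$
where $\mu'$ is uniform on the two points $p\pm\tfrac12\sqrt{1+2\delta}\,\xi$ of $\Delta$. So $M(g)\in\mathcal R_p$.

By Step 2, $F(q,M(g))=G(p)$ for every $q$. By (5), $R(\mathrm{id})\le R(g)$ for every $q$. Letting $q\to e_y$ gives, for each $y$ and all small $|\delta|$,
$$s_y\big[\ell_y(s+\delta\xi)-\ell_y(s)\big]+s'_y\big[\ell_y(s'-\delta\xi)-\ell_y(s')\big]\ge0.\tag{6}$$

*Step 5: the loss along a line.* Let $r(\tau)$ be an affine parametrization of the intersection of a line with $\Delta$. Put $\lambda(\tau)=\ell_y(r(\tau))$ and $w(\tau)=r_y(\tau)$. For $\tau\ne\tau_0$ and small $|\delta|$, inequality (6) reads
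$$w(\tau)\big[\lambda(\tau+\delta)-\lambda(\tau)\big]+w(\tau_0)\big[\lambda(\tau_0-\delta)-\lambda(\tau_0)\big]\ge0.$$

Fix a compact subinterval with midpoint $\tau_1$. For large $L$, the function $\lambda(\tau)-L(\tau-\tau_1)^2$ attains its maximum over this subinterval at an interior point, which we take as $\tau_0$. Then
$$\lambda(\tau_0-\delta)-\lambda(\tau_0)\le-b\delta+L\delta^2,\qquad b=2L(\tau_0-\tau_1).$$
Define $\psi(\tau)=\lambda(\tau)-b\,w(\tau_0)\int_{\tau_0}^\tau dt/w(t)$. At every $\tau\ne\tau_0$, the last two inequalities give
$$\psi(\tau+\delta)-\psi(\tau)\ge-O(\delta^2)\qquad\text{for both signs of }\delta.$$

So the right Dini derivatives of $\psi$ are nonnegative and its left Dini derivatives are nonpositive. Being continuous, $\psi$ is both nondecreasing and nonincreasing on each side of $\tau_0$, and hence constant. It follows that $\ell_y$ is affine on lines along which $r_y$ is constant. On all other lines, it is a linear combination of $1$ and $\log r_y$.

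*Step 6: the loss on the simplex.* For $k=2$, Step 5 already gives $\ell_y=b_y-c_y\log r_y$.

For $k\ge3$, use as coordinates $w=r_y$ and a vector $z$ of $k-2$ other entries. Step 5 shows that $\ell_y=\alpha(w)+\beta(w)\cdot z$. Fix a point $(w_0,z_0)$ and a small interval around $w_0$. For $z$ near $z_0$ and $\zeta$ near $0$, the function
$$w\mapsto\alpha(w)+\beta(w)\cdot(z+w\zeta)$$
lies in $V=\operatorname{span}\{1,\log w\}$ on that interval. Taking differences in $z$ and in $\zeta$ shows that both $\beta_i(w)$ and $w\beta_i(w)$ lie in $V$, for each $i$.

The functions $1$, $\log w$, $w$ and $w\log w$ are linearly independent on any interval, so $\beta=0$. Thus $\ell_y$ depends only on $r_y$. Step 5, applied to the line through $e_y$ and $o$, gives $\ell_y=b_y-c_y\log r_y$.

Finally, by properness, $r\mapsto-\sum_ys_yc_y\log r_y$ is minimal on $\Delta$ at $r=s$. Its gradient there is $(-c_y)_y$, so all the $c_y$ equal one constant $c$. Strict properness gives $c>0$. ∎

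Steps 4 and 5 are in the spirit of the classical characterization of the logarithmic score [1]. That result assumes that $\ell_y$ depends only on $r_y$, and it needs $k\ge3$. Neither assumption is needed here.

**Remark.** Regularity cannot be replaced by continuity alone. Take $F=(\sigma(M),\ \|\sigma(M)-o\|\,q)$. If all the $q_a$ agree, $F$-parity is equilibrium parity. Otherwise it forces $\sigma=o$ in every group, and by the proof of Theorem 6.4 cross-entropy returns $\eta^o$. This intervention undoes selection bias, although $F$ is not a function of $\sigma$.

**Example 6.1.** Consider the following counts.

| Group | $X$ | $Y=1$ | $Y=0$ | Fair score |
|---|---|---|---|---|
| $a_0$ | low | 8 | 48 | 1/4 |
| $a_0$ | high | 24 | 16 | 3/4 |
| $a_1$ | low | 18 | 18 | 1/3 |
| $a_1$ | high | 36 | 9 | 2/3 |

They come from a fair world with $p=1/2$, after dropping half of the positives in $a_0$ and half of the negatives in $a_1$. On these data, the fair model has the following statistics.

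| Statistic | $a_0$ | $a_1$ |
|---|---|---|
| Mean score | 11/24 | 14/27 |
| True positive rate | 5/8 | 5/9 |
| Accuracy | 5/8 | 5/9 |
| Precision | 5/11 | 5/7 |
| False positives per false negative | 2 | 1/2 |
| $\sigma=u/(u+v)$ | 1/2 | 1/2 |

Only the last statistic accepts the fair model. The group sizes were chosen so that the fair scores sum to 86, the number of positive labels. By (3), $\pi^*=1/2$, and the intervention returns the fair model exactly.

### 6.3 Statistical Parity and Both Biases

Let $k=2$. Under *combined bias*, a record with true label $y$ in group $a$ is kept and given the label $y'$ with probability $(W_a)_{yy'}$, independently of $X$. This covers selection and relabelling in either order. In this subsection, we assume that each $W_a$ is invertible and that in no group is $\eta$ concentrated on two or fewer values.

A *measure of order $m$* is any function of the moments
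$$\mathbb E_D[\mathbb 1_{Y=y}\,h^j\mid a],\qquad y\in\{0,1\},\quad 0\le j\le m.$$
The measures considered so far are those of order one. Parity and soundness are defined as before.

**Theorem 6.6.** *Under combined bias, the following hold.*

(a) *Every sound measure of order at most two is trivial: at the fair model it takes the same value for all worlds, biases and groups.*

(b) *There is a measure of order three whose value at the fair model is $p$ in every group.*

*Proof.* (a) Any two groups with the same fair base rate can be placed in one world. So at the fair model, a sound measure has a value $G(p)$ that depends only on $p$. We show that $G$ is locally constant on $(0,1)$, and hence constant.

Let $\mu$ have mean $p$ and exactly four support points in $(0,1)$. Let $H(\mu)$ be the $2\times3$ matrix with entries
$$H_{0j}=\int(1-x)x^j\,d\mu,\qquad H_{1j}=\int x^{j+1}\,d\mu,\qquad j=0,1,2.$$
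In a group of type $\mu$ with bias $W$, the moments up to order two form the matrix $W^\top H(\mu)$, normalized so that its first column sums to one.

The first two columns of $H(\mu)$ have determinant $\operatorname{Var}(\mu)>0$. Its kernel is therefore spanned by the coefficient vector of the monic quadratic $Q$ with $\int Q\,d\mu=\int xQ\,d\mu=0$.

The functions $1,x,Q,xQ$ are linearly independent on the four points. So there is a function $\varphi$ with
$$\int\varphi\,d\mu=\int\varphi Q\,d\mu=\int\varphi\,xQ\,d\mu=0,\qquad\int\varphi\,x\,d\mu=1.$$
For small $|\delta|$, the law $\mu_\delta=(1+\delta\varphi)\mu$ has mean $p+\delta$, and $H(\mu_\delta)$ has the same kernel as $H(\mu)$. Hence $H(\mu)=U_\delta H(\mu_\delta)$ for $2\times2$ matrices $U_\delta\to I$.

Choose $W$ invertible, with positive entries and row sums below one. For small $|\delta|$, the matrix $W_\delta=U_\delta^\top W$ has the same properties, and $W_\delta^\top H(\mu_\delta)=W^\top H(\mu)$. The moments agree, so $G(p+\delta)=G(p)$.

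(b) Work within one group. Define the affine functions
$$\alpha(x)=(W_{00}+W_{01})(1-x)+(W_{10}+W_{11})x,\qquad \beta(x)=W_{01}(1-x)+W_{11}x.$$
They are linearly independent because $W$ is invertible. For every polynomial $\varphi$,
$$\mathbb E_D\,\varphi(\eta)=\frac{\mathbb E[\alpha(\eta)\varphi(\eta)]}{\alpha(p)},\qquad \mathbb E_D[Y\varphi(\eta)]=\frac{\mathbb E[\beta(\eta)\varphi(\eta)]}{\alpha(p)}.\tag{7}$$
In particular,
$$\mathbb E_D[Y\alpha(\eta)\varphi(\eta)]=\mathbb E_D[\beta(\eta)\varphi(\eta)].\tag{8}$$

Let $Q$ now be the monic quadratic with $\mathbb E_DQ(\eta)=\mathbb E_D[\eta Q(\eta)]=0$. For affine $\varphi$, put $\Lambda(\varphi)=\mathbb E_D[Y\varphi(\eta)Q(\eta)]$. Both $Q$ and $\Lambda$ are determined by the moments up to order three. By (8), $\Lambda(\alpha)=0$.

Suppose that $\Lambda$ were zero. By (7), $Q$ would be orthogonal under $P$ to $\alpha\varphi$ and $\beta\varphi$ for all affine $\varphi$. These products span the polynomials of degree at most two, so $\mathbb E\,Q(\eta)^2=0$. This is impossible, because $\eta$ is not concentrated on two values.

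Hence the kernel of $\Lambda$ determines $\alpha$ up to a scalar. Equation (8) with $\varphi=1$ and $\varphi=x$ then determines $\beta$, up to the same scalar. Finally, $\mathbb E_DY=\beta(p)/\alpha(p)$ by (7). So $p$ is the unique root of the nonzero affine function $\beta-(\mathbb E_DY)\alpha$.

This procedure computes $p$ from the moments up to order three. Extended arbitrarily to the moment vectors where it is undefined, it is the required measure. ∎

## 7 Discussion

### 7.1 Significance and Limitations

The results can be summarized as follows.

| Bias | Sound measures | Regular intervention that undoes it |
|---|---|---|
| Label | Functions of $qM$ | None |
| Selection | Functions of $\sigma(M)$ on $\mathcal R$ | Cross-entropy with equilibrium parity, and essentially no other |
| Both, $k=2$ | Trivial up to order two, nontrivial at order three | Not studied here |

The uniqueness theorem determines the constraint on $\mathcal R$, the set of confusion matrices that a fair model can have under selection bias. For binary labels, this set covers every model that is no worse than chance. For $k\ge3$ it has lower dimension than $\mathcal M$, and we make no claim about the constraint outside it.

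The base rate $\pi^*$ need not equal $p$. By Theorem 5.2(b), no method can determine $p$ from $P_D$ alone.

Recovery degrades gradually if selection also depends on the features. Suppose that, for each $(y,a)$, the retention probability varies over $x$ by a factor of at most $\Gamma$. Each class-conditional density then changes by a factor in $[1/\Gamma,\Gamma]$. Theorem 6.4 identifies the minimizer for every $P_D$. Its log-odds between any two labels therefore differ from the fair ones by a constant common to all groups, plus an error of at most $2\log\Gamma$.

All our statements concern population distributions and unrestricted probabilistic models that may use the sensitive attribute. We report no experiments and prove no sample-size bounds.

### 7.2 Fairness Constraints Revisited

The findings of [7, 20] suggest that constraints computed on biased data suit label bias, while selection bias calls for reweighing or for an unbiased sample. For *measuring* with demographic parity, Theorems 6.1 and 6.3 confirm this view.

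For *exact recovery*, the situation is reversed. Selection bias can be removed by a constraint on the unmodified data, whereas no regular confusion-matrix constraint is guaranteed to remove label bias. The proofs show why. An intervention assigns the whole correction to a sufficiently small group. Under selection bias, that choice is always consistent with some fair world. Under label bias, it may be consistent with none. This does not exclude the partial improvements observed in [20].

## 8 Conclusion and Future Work

The failure of demographic parity found by Favier et al. is shared by every confusion-matrix measure other than the functions of the stationary distribution. Equalizing that distribution while minimizing cross-entropy undoes selection bias. Among regular interventions, recovery determines both the constraint and the loss.

Three questions remain open. The first is the sample complexity of training under equilibrium parity. The second is the smallest order of a nontrivial sound measure under combined bias when $k\ge3$. The third is a corresponding classification for the "We're All Equal" worldview of [7], where a measure would have to compare groups at equal feature values.

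## References

[1] J. Aczél and J. Pfanzagl. Remarks on the measurement of subjective probability and information. *Metrika* 11, 1967.

[2] A. Asiaee and K. Aryan. Fairness under group-conditional prior probability shift: invariance, drift, and target-aware post-processing. arXiv:2602.05144, 2026.

[3] R. Berk, H. Heidari, S. Jabbari, M. Kearns and A. Roth. Fairness in criminal justice risk assessments: the state of the art. *Sociological Methods & Research* 50, 2021.

[4] A. Blum and K. Stangl. Recovering from biased data: can fairness constraints improve accuracy? *FORC*, 2020. arXiv:1912.01094.

[5] S. Caton and C. Haas. Fairness in machine learning: a survey. arXiv:2010.04053, 2020.

[7] M. Favier, T. Calders, S. Pinxteren and J. Meyer. How to be fair? A study of label and selection bias. *Machine Learning* 112, 2023. arXiv:2403.14282. Theorem numbers refer to the arXiv version.

[8] R. Fogliato, A. Chouldechova and M. G'Sell. Fairness evaluation in presence of biased noisy labels. *AISTATS*, 2020. arXiv:2003.13808.

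[9] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[10] F. Kamiran and T. Calders. Data preprocessing techniques for classification without discrimination. *Knowledge and Information Systems* 33, 2012.

[11] J. Kleinberg, S. Mullainathan and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.

[12] M. Legast, T. Calders and F. Fouss. No evaluation without fair representation: impact of label and selection bias on the evaluation, performance and mitigation of classification models. arXiv:2603.09662, 2026.

[13] K. Lum and W. Isaac. To predict and serve? *Significance* 13, 2016.

[14] S. Maity, D. Mukherjee, M. Yurochkin and Y. Sun. Does enforcing fairness mitigate biases caused by subpopulation shift? *NeurIPS*, 2021. arXiv:2011.03173.

[15] C. F. Manski and D. McFadden. Alternative estimators and sample designs for discrete choice analysis. In *Structural Analysis of Discrete Data with Econometric Applications*, MIT Press, 1981.

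[16] G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg and K. Q. Weinberger. On fairness and calibration. *NeurIPS*, 2017.

[17] M. Saerens, P. Latinne and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation* 14, 2002.

[18] M. Sharma and A. Deshpande. How far can fairness constraints help recover from biased data? *ICML*, 2024. arXiv:2312.10396.

[19] D. Tasche. Exact fit of simple finite mixture models. *Journal of Risk and Financial Management* 7, 2014. arXiv:1406.6038.

[20] M. Wick, S. Panda and J.-B. Tristan. Unlocking fairness: a trade-off revisited. *NeurIPS*, 2019.
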